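\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Exact Minimax Generalization Rates for Temporal Point Processes via Monotone Alternating Splines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Monotone Alternating Splines (MAS) describe the cumulative intensity of a temporal point process by a spline after each event, followed by a simple tail. For $Z$ training sequences on $[0,T]$, the generalization bound of Wan, Kong and Zhou is at best of order $Z^{-1/4}$, and it needs an intensity bounded away from zero. We sharpen each of its four terms, reaching $Z^{-2/3}$ up to logarithms for the same estimator. We then drop positivity and find the minimax excess log-likelihood up to constants, jointly in $Z$ and $T$, for $s$-H\"older intensities with a $d$-dimensional history embedding. The rate has a phase transition when the inter-event times have $1+s/(d+1)$ moments, and an averaged MAS with graded knots attains it in every regime. For Lipschitz renewal hazards with no positivity or moment condition, it is $\min\{Z^{-1/2},(ZT)^{-1/3}\}$. For Lipschitz dependence on the entire history, it is $\exp(-(c+o(1))\sqrt{\log Z\log\log Z})$, with $c=2$ under positivity and $c=\sqrt2$ without it.
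\end{abstract}

\section{Introduction}

Earthquakes, trades and neural spikes are recorded as event sequences, and temporal point processes (TPPs) are the usual model for them. A TPP is specified by its conditional intensity function (CIF). Modeling the cumulative CIF (CCIF) instead removes the integral from the likelihood \cite{omi}. Wan, Kong and Zhou \cite{mas} proposed MAS for this purpose. After each event, the CCIF is a monotone spline with mesh $\Delta$ over a length $L$, and then an elementary increasing function.

Their main theorem bounds the excess negative log-likelihood by a probability error, an extrapolation error, an interpolation error and a complexity error. It leaves open how small the risk can really be, what happens when the intensity vanishes during long silences, and how much must be assumed about the history encoder. This paper answers these three questions.

Our contributions are the following.
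\begin{itemize}
\item We prove oracle inequalities for any bounded history-dependent CIF, with no positivity, mixing or cap on the number of events. They improve all four error terms of \cite{mas} (Theorem~\ref{t:oracle}, Corollary~\ref{c:four}).
\item We determine the minimax risk over H\"older classes, jointly in $Z$ and $T$ and with no logarithmic gap (Theorems~\ref{t:upper} and~\ref{t:lower}). This is our main result. It identifies the exact price of extrapolation, which depends on the moments of the inter-event times.
\item We find the sharp exponent of the risk when no finite-dimensional embedding is assumed (Theorem~\ref{t:full}).
\end{itemize}

Section~\ref{s:rel} discusses earlier work and Section~\ref{s:pre} fixes the setting. Section~\ref{s:lim} examines the bound of \cite{mas}. Section~\ref{s:meth} constructs the estimators, Section~\ref{s:gen} states the results, and Section~\ref{s:con} concludes. The proofs are in the Appendix.

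\section{Related Work}\label{s:rel}

We group the closest results by topic and indicate which tools we borrow.

\subsection{Risk Bounds for TPPs}
Chen, Fang and Yu \cite{chen} obtain excess risk $\tilde O(Z^{-s/(2s+2)})$ for recurrent networks on Poisson and exponential Hawkes processes whose background rate is $s$-smooth and bounded below. Gyotoku, Muni Toke and Yoshida \cite{gyo} prove a fast-rate oracle inequality with logarithmic losses. They assume exponential mixing and a compatibility condition that holds for intensities bounded away from zero. Yara and Terada \cite{yara} allow vanishing intensities for covariate-driven Poisson processes and obtain nearly minimax rates in Hellinger distance. Earlier Hellinger bounds for counting processes appear in \cite{vdg,bb}. We bound the excess log-likelihood itself, which dominates the squared Hellinger distance, and we allow zeros, history dependence and long windows together.

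\subsection{Zeros, Tails and Long Histories}
Zeros of the target are known to change rates in density estimation and classification \cite{pr,bos}. Tails are known to change $L_p$ rates for densities and Poisson intensities \cite{gl,rr}. Csisz\'ar and Shields \cite{cs} showed that discrete-time renewal processes have redundancy of order $\sqrt T$, which is formally the limit $s\to\infty$ of our rate for $Z=q=1$. Cadre and Truquet \cite{ct} found the rate of the logarithm of the risk for a regression estimator with a Poisson process as covariate, using chaos expansions. Theorem~\ref{t:full} is similar in spirit, for a different problem. We do not know of earlier work giving the moment transition of Theorems~\ref{t:upper} and~\ref{t:lower} or the exponents of Theorem~\ref{t:full}.

\subsection{Aggregation and Lower Bounds}
Our averaged estimator adapts the progressive mixture of Barron, Catoni and Yang \cite{yb,cat}, with a tempered likelihood as in \cite{zhang}. High-probability online-to-batch conversion is developed in \cite{hzc}, and exponential martingales for counting-process likelihoods in \cite{vdg}. Our lower bounds use Assouad's hypercube \cite{ass}, modified because a CIF estimate also sees the past of the test sequence.

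\section{Preliminaries}\label{s:pre}

\subsection{Temporal Point Processes}
As in the analysis of \cite{mas}, events are unmarked. A sequence $S$ has timestamps $t_1<t_2<\cdots$ in $(0,T]$, where $T\ge1$ and $t_0=0$. Write $G_i=t_i-t_{i-1}$ for the gaps and $H_i=(t_1,\dots,t_i)$ for the history. For $t\in(t_i,t_{i+1}]$, the \emph{age} is $u_t=t-t_i$. A CIF is a measurable function $g(u\mid H)\ge0$, and along a sequence we write $g_t=g(u_t\mid H_i)$. Its log-likelihood is
\[
\ell(g;S)=\sum_i\log g_{t_i}-\int_0^Tg_t\,dt .
\]
We observe independent sequences $S_1,\dots,S_Z$ with true CIF $\lambda$. The total observed time is
\[
n=ZT.
\]

\subsection{Excess Risk}
Put $\phi(a,c)=a\log(a/c)-a+c$. The excess negative log-likelihood per unit time on a fresh sequence is
\[
R(g)=\frac{\E[\ell(\lambda;S)-\ell(g;S)]}{T}=\frac1T\,\E\int_0^T\phi(\lambda_t,g_t)\,dt .
\]
This is the quantity $\E[\widehat{\mathcal L}]-\mathcal L^*$ of \cite{mas}. An estimator is any measurable map from the training data to CIFs.

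\subsection{MAS Models}
A MAS model is a CIF whose integral in $u$ is, for each history, a $C^1$ monotone spline on $[0,L]$ joined to a linear or linear-plus-exponential tail. Its parameters may depend on the history through any encoder. Rational quadratic and monotone cubic splines are both admitted in \cite{mas}.

\section{Limitations of the Existing Bound}\label{s:lim}

Theorem~6 of \cite{mas} concerns the maximum likelihood estimator (MLE). It assumes a Lipschitz CIF bounded below by some $v>0$, a bounded per-event loss, a finite mean gap and at most $N_0$ events. Up to constants depending on these and on $T$, its bound with probability $1-\xi$ is
\begin{equation}\label{e:old}
\sqrt{\frac{\log(1/\xi)}Z}+\frac1L+\Delta+\varrho(L,\Delta)\sqrt{\frac{L}{\Delta Z}},
\end{equation}
where $\varrho$ is an entropy factor. We see three limitations.

\subsubsection{Slow Rate}
Even for constant $\varrho$, no choice of $L$ and $\Delta$ makes \eqref{e:old} smaller than order $Z^{-1/4}$. Taking $L=T$ and discarding $1/L$ gives only $Z^{-1/3}$.

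\subsubsection{Positivity}
A floor $v>0$ forces exponentially small gap tails. It therefore excludes the long silences for which extrapolation matters most.

\subsubsection{The Encoder}
The proof of \eqref{e:old} uses a model class that has $O(L/\Delta)$ parameters and also approximates $\lambda$ to order $\Delta$ after every history. This restricts the dependence on the history, and we will state it as a hypothesis.

\section{Methodology}\label{s:meth}

We study the MLE and one further estimator. Throughout, $0\le\lambda\le U$, the models take values in $[b,U]$ with $b>0$, and
\[
\kappa=2+\log(U/b).
\]

\subsection{Averaged MAS}
Let $\cG$ be a finite family of models. For $t\ge t_i$, let $\ell_t(g;H_i)$ be the log-likelihood on $[0,t]$ of a sequence whose only events are $H_i$. For $z\le Z$, define probability weights on $\cG$ by
\[
p^z_g(u\mid H_i)\propto\exp\Big(\tfrac12\sum_{y<z}\ell(g;S_y)+\tfrac12\ell_{t_i+u}(g;H_i)\Big).
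\]
Let $\tilde p^z_g(\cdot\mid H_i)$ interpolate $p^z_g(\cdot\mid H_i)$ linearly between integer ages. The \emph{averaged estimator} is
\begin{equation}\label{e:avg}
\hat\lambda=\frac1Z\sum_{z=1}^Z\tilde\lambda^z,\qquad \tilde\lambda^z=\sum_{g\in\cG}\tilde p^z_g\,g .
\end{equation}
The weights depend only on the training data and $H_i$, so they act as part of the encoder.

Suppose the members of $\cG$ are continuous and piecewise linear in $u$, with common knots and a common constant value beyond some age. Then $\hat\lambda$ is continuous and piecewise quadratic, with the same tail. Hence $\hat\lambda$ is itself a MAS model, with a monotone cubic spline and linear extrapolation. The families used in Theorems~\ref{t:upper} and~\ref{t:full} are of this kind.

\subsection{Graded Interpolation and Extrapolation}
Large ages are visited rarely, so we let the resolution deteriorate with age. At moderate ages our models lie slightly \emph{above} the true CIF, which keeps the loss small near its zeros. At very large ages they lie \emph{below} it, apart from a small floor. There, a coarse resolution costs only a logarithm per event, and this logarithm is summable against the gap tail. Lemma~\ref{l:family} gives the construction.

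\section{Generalization Analysis}\label{s:gen}

We first sharpen \eqref{e:old}. We then give the exact rates, remove the encoder hypothesis, and read off the hyperparameters.

\subsection{Generalization Bound of MAS}
Let $\cN(\delta)$ be the smallest size of a sup-norm $\delta$-net of a family $\cM$, with centers in $\cM$.

\begin{theorem}\label{t:oracle}
Let $\xi\in(0,1)$. There is a constant $C$, depending only on $U$, with the following properties.

(a) With probability at least $1-\xi$, an MLE $\hat g$ over $\cM$ satisfies
\[
R(\hat g)\le C\Big(\inf_{\cM}R+\kappa\,\frac{\log\cN(b/Z)+\log(2/\xi)}Z\Big).
\]

(b) The averaged estimator over $\cG$ satisfies
\[
\E R(\hat\lambda)\le C\Big(\min_{\cG}R+\frac{\log|\cG|}{ZT}\Big).
\]
With probability at least $1-\xi$, the same bound holds for $R(\hat\lambda)$ after adding $C\kappa\log(2/\xi)/Z$.
\end{theorem}

The expectation bound in (b) does not involve the floor $b$, and it gains a factor $T$ without any ergodicity. Both features are needed for the exact rates. Part (a) gives a term-by-term comparison with \eqref{e:old}.

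\begin{corollary}\label{c:four}
Suppose that some $g^\circ\in\cM$ satisfies $|g^\circ-\lambda|\le C_0\Delta$ at all ages $u\le L$, and that $\log\cN(b/Z)\le C_1(L/\Delta)\log(eZ)$.

(i) If $\lambda\ge v>0$ and $b=v$, then with probability at least $1-\xi$,
\begin{multline*}
\frac{R(\hat g)}C\le
\underbrace{\frac{\log(2/\xi)}Z}_{\textnormal{probability}}
+\underbrace{e^{-vL}}_{\textnormal{extrapolation}}\\
+\underbrace{\Delta^2}_{\textnormal{interpolation}}
+\underbrace{\frac{L\log(eZ)}{\Delta Z}}_{\textnormal{complexity}} .
\end{multline*}

(ii) Assume only $\lambda\ge0$. If $b=\Delta$ and $g^\circ\le C_0\Delta+Ue^{-(u-L)}$ for $u>L$, then with probability at least $1-\xi$,
\[
\frac{R(\hat g)}C\le\frac{\kappa\log(2/\xi)}Z+\frac\kappa L+\Delta+\frac{\kappa L\log(eZ)}{\Delta Z}.
\]
Here $C$ depends only on $U,C_0,C_1$ and, in (i), on $v$.
\end{corollary}

The entropy hypothesis holds for $O(L/\Delta)$ bounded parameters with a Lipschitz constant polynomial in $Z$. In (i), the choices $L=v^{-1}\log Z$ and $\Delta=(\log^2Z/Z)^{1/3}$ give $(\log^2Z/Z)^{2/3}$, in place of $Z^{-1/4}$.

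\subsection{Exact Minimax Rates}
Fix $s>0$, $B>0$ and an integer $d\ge0$. Let $\Sigma$ be the set of nonnegative functions on $[0,\infty)\times[0,1]^d$ whose derivatives of order less than $s$ are bounded by $B$, and whose derivatives of order $\lceil s\rceil-1$ are $(s-\lceil s\rceil+1)$-H\"older with constant $B$. Given a measurable encoder $\mathsf e$ from histories to $[0,1]^d$, consider
\[
\lambda(u\mid H)=h(u,\mathsf e(H)),\qquad h\in\Sigma .
\]
The case $d=0$ is that of renewal processes. We use two kinds of classes.
\begin{itemize}
\item $\cP_+$ requires $h\ge v$, for a fixed $v\in(0,B)$.
\item $\cP_q$ allows $h$ to vanish. For $q>1$ it requires that, for every $x$, a gap with hazard $h(\cdot,x)$ has $q$-th moment at most $A$. For $q=1$ it requires nothing.
\end{itemize}
Set
\[
\sigma=\frac s{d+1},\qquad\alpha=\frac\sigma{1+\sigma},\qquad\tau_*=n^{\alpha/(1+q\alpha)} .
\]
Define $r=n^{-2\sigma/(2\sigma+1)}$ for $\cP_+$. For $\cP_q$, define
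\begin{equation}\label{e:rate}
r=\begin{cases}
n^{-\alpha},&q>1+\sigma,\\
(\log(eT)/n)^{\alpha},&q=1+\sigma,\\
n^{-\alpha}(T\wedge\tau_*)^{1-q/(1+\sigma)},&1\le q<1+\sigma .
\end{cases}
\end{equation}
In the next two theorems, constants depend only on $s,d,B,v,q,A$.

\begin{theorem}\label{t:upper}
For each of these classes, every encoder and all $Z,T\ge1$, there is a finite MAS family whose averaged estimator is a MAS model and satisfies
\[
\sup_\lambda\E R(\hat\lambda)\le Cr .
\]
With probability at least $1-\xi$, $R(\hat\lambda)\le C(r+\kappa\log(2/\xi)/Z)$. Here $\kappa\le C$ for $\cP_+$ and $\kappa\le C\log(en)$ for $\cP_q$.
\end{theorem}

\begin{theorem}\label{t:lower}
Let $\mathsf e(H_i)$ consist of the fractional parts of $2G_i,\dots,2G_{i-d+1}$ for $i\ge d$, and let it be $0$ for $i<d$. There are constants $A_0,T_0$, not depending on $A$, such that for $A\ge A_0$, $T\ge T_0$ and $Z\ge1$, every estimator satisfies
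\[
\sup_\lambda\E R(\hat\lambda)\ge cr
\]
on each of these classes. For $q=1$ this remains true if the conditional mean gap is required to be at most $A$.
\end{theorem}

Thus $r$ is the minimax risk for renewal processes, and for $d\ge1$ it is the minimax risk under the least favorable encoder. Table~\ref{tab:rates} shows the Lipschitz case.

\begin{table}[t]
\centering
\caption{Minimax excess risk for $s=1$ and $d=0$, with $n=ZT$.}
\label{tab:rates}
\begin{tabular}{ll}
\toprule
Condition & Rate\\
\midrule
CIF bounded below & $n^{-2/3}$\\
$q>2$ moments & $n^{-1/2}$\\
$q=2$ moments & $(\log(eT)/n)^{1/2}$\\
$1<q<2$ moments & $\min\{T^{1-q/2}n^{-1/2},\,n^{-q/(q+2)}\}$\\
finite mean, or no condition & $\min\{Z^{-1/2},\,n^{-1/3}\}$\\
\bottomrule
\end{tabular}
\end{table}

Three consequences follow. First, positivity changes the exponent, so the gap between the two parts of Corollary~\ref{c:four} is not only an artifact of the proof. Second, extrapolation is free exactly when $q>1+\sigma$. Below this threshold the hardest ages are those near $T\wedge\tau_*$, and at the threshold logarithmically many scales contribute equally. Third, the finite mean assumed in \cite{mas} does not improve the rate at all.

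\begin{remark}
By Theorem~\ref{t:oracle}(a), the MLE over the family of Theorem~\ref{t:upper} has expected risk at most $C\kappa Tr$. For fixed $T$ it is therefore optimal on $\cP_+$, and optimal up to one logarithm on $\cP_q$. If the encoder is known only to lie in a finite set $\mathcal E$, averaging over the union of the families adds $C\log|\mathcal E|/n$ to the bound of Theorem~\ref{t:upper}.
\end{remark}

\subsection{Dependence on the Entire History}
For $v\in[0,B)$, let $\cQ_v$ contain all CIFs with $\lambda_t=h_k(t_1,\dots,t_{k-1},t)$ on $(t_{k-1},t_k]$. Each $h_k$ may be any function from $\{0\le y_1\le\dots\le y_k\le T\}$ to $[v,B]$ that is $B$-Lipschitz in the maximum norm.

\begin{theorem}\label{t:full}
Fix $T,B,v$. Let $a=2$ if $v>0$ and $a=1$ if $v=0$. As $Z\to\infty$,
\[
\inf_{\hat\lambda}\sup_{\cQ_v}\E R(\hat\lambda)=e^{-(\sqrt{2a}+o(1))\sqrt{\log Z\log\log Z}} .
\]
Both the MLE and the averaged estimator over a suitable MAS family attain this rate.
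\end{theorem}

So MAS can learn without a low-dimensional embedding, but smoothness and positivity alone give no polynomial rate.

\subsection{Hyperparameter Selection for MAS}
The proof of Theorem~\ref{t:upper} supplies sufficient choices, which we list for $s\le1$.
\begin{itemize}
\item On $\cP_+$, the mesh at age $u$ is of order $(\sqrt r\,e^{vu/4})^{1/s}$, and $L=O(\log(en))$.
\item On $\cP_q$ with $q\ge1+\sigma$ or $T\le\tau_*$, the mesh is of order $(r(1+u)^{q-1})^{1/s}$. It stops at age $T$ or when it reaches constant order.
\item Otherwise, that mesh is used up to age $\tau_*$. A mesh of order $\tau_*^{-1/s}$ follows up to $L=O(\tau_*^{1+1/(2\sigma)})$, and the tail has slope of order $1/\tau_*$.
\end{itemize}

\section{Conclusion}\label{s:con}
We have improved every term of the MAS generalization bound and found the optimal rate, with and without positivity, as a function of the number of sequences, their length and the gap moments. The results are statistical and assume a bounded CIF. The averaged estimator sums over an exponentially large family, and we have not shown that gradient training achieves its rate in $T$.

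\begin{thebibliography}{99}
\bibitem{omi} T. Omi, N. Ueda and K. Aihara, ``Fully neural network based model for general temporal point processes,'' \emph{NeurIPS}, 2019.
\bibitem{mas} C. Wan, Q. Kong and F. Zhou, ``Efficient temporal point processes via monotone alternating splines,'' arXiv:2607.01752, 2026.
\bibitem{chen} Z. Chen, G. Fang and W. Yu, ``On non-asymptotic theory of recurrent neural networks in temporal point processes,'' arXiv:2406.00630, 2024.
\bibitem{gyo} Y. Gyotoku, I. Muni Toke and N. Yoshida, ``Deep learning of point processes for modeling high-frequency data,'' arXiv:2504.15944, 2025.
\bibitem{yara} A. Yara and Y. Terada, ``Nonparametric intensity estimation for covariate-driven Poisson processes using deep learning,'' arXiv:2611.03552, 2026.
\bibitem{vdg} S. van de Geer, ``Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes,'' \emph{Ann. Statist.}, vol. 23, 1995.
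\bibitem{bb} Y. Baraud and L. Birg\'e, ``Estimating the intensity of a random measure by histogram type estimators,'' \emph{Probab. Theory Related Fields}, vol. 143, 2009.
\bibitem{pr} T. Patschkowski and A. Rohde, ``Adaptation to lowest density regions with application to support recovery,'' \emph{Ann. Statist.}, vol. 44, 2016.
\bibitem{bos} T. Bos and J. Schmidt-Hieber, ``Convergence rates of deep ReLU networks for multiclass classification,'' \emph{Electron. J. Stat.}, vol. 16, 2022.
\bibitem{gl} A. Goldenshluger and O. Lepski, ``On adaptive minimax density estimation on $\mathbb R^d$,'' \emph{Probab. Theory Related Fields}, vol. 159, 2014.
\bibitem{rr} P. Reynaud-Bouret and V. Rivoirard, ``Near optimal thresholding estimation of a Poisson intensity on the real line,'' \emph{Electron. J. Stat.}, vol. 4, 2010.
\bibitem{cs} I. Csisz\'ar and P. Shields, ``Redundancy rates for renewal and other processes,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, 1996.
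\bibitem{ct} B. Cadre and L. Truquet, ``Nonparametric regression estimation onto a Poisson point process covariate,'' \emph{ESAIM Probab. Stat.}, vol. 19, 2015.
\bibitem{yb} Y. Yang and A. Barron, ``Information-theoretic determination of minimax rates of convergence,'' \emph{Ann. Statist.}, vol. 27, 1999.
\bibitem{cat} O. Catoni, \emph{Statistical Learning Theory and Stochastic Optimization}. Springer, 2004.
\bibitem{zhang} T. Zhang, ``From $\eps$-entropy to KL-entropy: Analysis of minimum information complexity density estimation,'' \emph{Ann. Statist.}, vol. 34, 2006.
\bibitem{hzc} D. van der Hoeven, N. Zhivotovskiy and N. Cesa-Bianchi, ``High-probability risk bounds via sequential predictors,'' arXiv:2308.07588, 2023.
\bibitem{ass} P. Assouad, ``Deux remarques sur l'estimation,'' \emph{C. R. Acad. Sci. Paris}, vol. 296, 1983.
\bibitem{bre} P. Br\'emaud, \emph{Point Processes and Queues}. Springer, 1981.
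\bibitem{vw} A. van der Vaart and J. Wellner, \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\end{thebibliography}

\onecolumn
\appendices
\section{Notations}
\begin{center}
\begin{tabular}{ll|ll}
\toprule
$Z,\ T,\ n$ & number of sequences, window, $ZT$ & $\phi(a,c)$ & $a\log(a/c)-a+c$\\
$G_i,\ H_i,\ u_t$ & gap, history, age & $\psi(a,c)$ & $(\sqrt a-\sqrt c)^2$\\
$b,\ U,\ \kappa$ & model bounds, $2+\log(U/b)$ & $\sigma,\ \alpha$ & $s/(d+1)$, $\sigma/(1+\sigma)$\\
$R,\ r$ & excess risk, minimax rate & $c,\ C$ & positive constants that may change\\
\bottomrule
\end{tabular}
\end{center}

\section{Proof}

We use two standard results.
\begin{itemize}
\item[(F1)] If a counting process $N$ has bounded intensity $\lambda$, and $\mu\ge0$ is predictable with $\lambda\mu$ bounded, then $\E\exp(\int\log\mu\,dN-\int\lambda(\mu-1)\,dt)\le1$ on any bounded interval \cite[Ch.~VI]{bre}.
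\item[(F2)] Let $I$ be an interval of length at most $2$ and let $0<\eps\le B$. The restrictions to $I\times[0,1]^d$ of any subset of $\Sigma$ have a sup-norm $\eps$-net, with centers in that subset, of log-cardinality at most $C\eps^{-1/\sigma}$ (Kolmogorov and Tikhomirov; see \cite[Thm.~2.7.1]{vw}).
\end{itemize}
The functions $\phi$ and $\psi$ are convex in their second argument. The inequalities $2(1-x^{-1/2})\le\log x\le x-1$ and the definition of $\phi$ give
\begin{equation}\label{e:elem}
\psi(a,c)\le\phi(a,c)\le\frac{(a-c)^2}c=\big(1+\sqrt{a/c}\big)^2\psi(a,c),\qquad \phi(a,c)\le a\log_+\frac ac+c .
\end{equation}

\begin{lemma}\label{l:comp}
If $K\ge1$ and $c'\ge c/K>0$, then $\phi(a,c')\le C_K(\phi(a,c)+\psi(c,c'))$ for all $a\ge0$.
\end{lemma}
\begin{proof}
If $a\le4c$, then \eqref{e:elem} gives $\phi(a,c')\le(1+2\sqrt K)^2\psi(a,c')$, and $\psi(a,c')\le2\phi(a,c)+2\psi(c,c')$. If $a>4c$, then $c\le a\le4\psi(a,c)\le4\phi(a,c)$. Since $c'\le2c+2\psi(c,c')$, we have
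\[
\phi(a,c')=\phi(a,c)+a\log(c/c')+c'-c\le\phi(a,c)+a\log K+c+2\psi(c,c').\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{t:oracle}}
Let $g=(g^1,\dots,g^Z)$ be CIFs with values in $[b,U]$, where $g^z$ may depend on $S_1,\dots,S_{z-1}$. With the $z$-th integral taken along $S_z$, define
\[
D(g)=\frac1n\sum_z[\ell(\lambda;S_z)-\ell(g^z;S_z)],\quad
\Phi(g)=\frac1n\sum_z\int_0^T\phi(\lambda_t,g^z_t)\,dt,\quad
\bar R(g)=\frac1Z\sum_zR(g^z).
\]
These three quantities have the same expectation. A single CIF is identified with a constant sequence.

\begin{lemma}\label{l:conc}
For $x>0$, each of the following holds with probability at least $1-e^{-x}$:
\[
D\le\tfrac32\Phi+\frac{2\kappa x}n,\qquad\Phi\le2D+\frac{4\kappa x}n,\qquad
\Phi\le2\bar R+\frac{U\kappa x}Z,\qquad\bar R\le2\Phi+\frac{2U\kappa x}Z .
\]
\end{lemma}
\begin{proof}
Let $\eta=\pm1/(2\kappa)$, $f(y)=e^y-1-y$ and $y=\log(\lambda/g)\le\kappa-2$, so that $\phi=\lambda f(-y)$ where $\lambda>0$. Concatenate the sequences and apply (F1) with $\mu=(\lambda/g)^\eta$, setting $\mu=1$ and $\lambda f(\eta y)=0$ where $\lambda=0$. This gives
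\[
\E\exp\Big(\eta nD-\eta n\Phi-\sum_z\int_0^T\lambda f(\eta y)\,dt\Big)\le1 .
\]
We claim that $f(\eta y)\le\frac{|\eta|}2f(-y)$. For $y\le0$, the power series gives $f(\eta y)\le\eta^2f(|y|)$. For $0<y\le\kappa-2$, we have $f(\eta y)\le\eta^2y^2$. Also $f(-y)\ge y^2/(2+y)\ge y^2/\kappa$, because $e^{-y}\ge(2-y)/(2+y)$. The claim follows, so $\E\exp(\eta nD-\eta n\Phi-|\eta|n\Phi/2)\le1$. Markov's inequality with each sign of $\eta$ yields the first two bounds.

By \eqref{e:elem}, the variables $Y_z=(TU\kappa)^{-1}\int_0^T\phi(\lambda_t,g^z_t)\,dt$ lie in $[0,1]$. Their conditional means given the earlier sequences are $m_z=R(g^z)/(U\kappa)$. By convexity, the conditional means of $e^{Y_z}$ and $e^{-Y_z}$ are at most $e^{2m_z}$ and $e^{-m_z/2}$. Multiplying over $z$ and applying Markov's inequality yields the last two bounds.
\end{proof}

\emph{Part (a).} Let $x=\log(5/\xi)$. Fix a minimal $(b/Z)$-net, and fix $g^\circ\in\cM$ with $R(g^\circ)\le\inf_\cM R+1/Z$. Let $N$ be the total number of observed events. By Lemma~\ref{l:conc}, a union bound, and (F1) with $\mu=e$, the following hold together with probability at least $1-\xi$:
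\[
R(g)\le4D(g)+C\kappa\frac{x+\log\cN(b/Z)}Z\ \text{ on the net},\qquad D(g^\circ)\le3R(g^\circ)+\frac{C\kappa x}Z,\qquad N\le2Un+x .
\]
Take $g$ in the net within $b/Z$ of $\hat g$. Then $|\log g-\log\hat g|\le1/Z$. Hence $|R(g)-R(\hat g)|\le2U/Z$ and $|D(g)-D(\hat g)|\le(N/n+b)/Z\le(3U+x)/Z$. Since $D(\hat g)\le D(g^\circ)$, part (a) follows.

\emph{Part (b).} Let $g^\circ$ minimize $R$ over $\cG$. Define
\[
\gamma^z=\Big(\sum_gp^z_g\sqrt g\Big)^2,\qquad V^z=\sum_gp^z_g\,g-\gamma^z=\sum_gp^z_g\,\psi(\gamma^z,g),\qquad\mathcal V=\frac1n\sum_z\int_0^TV^z_t\,dt .
\]
Run through the training sequences in order, and let $W$ be the average over $g\in\cG$ of the square root of the likelihood accumulated so far. Between events, $2\log W$ decreases at rate $\sum_gp^z_g\,g=\gamma^z+V^z$. At an event it jumps by $\log\gamma^z$. Its final value is therefore $\sum_z\ell(\gamma^z;S_z)-n\mathcal V$. Keeping only the term $g^\circ$ in $W$ shows that, on every sample,
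\begin{equation}\label{e:regret}
D(\gamma)+\mathcal V\le D(g^\circ)+\frac{2\log|\cG|}n .
\end{equation}

For a fixed history, $p^z_g(u)$ is proportional to $p^z_g(0)\exp(-\frac12\int_0^ug)$. It thus changes by a factor of at most $K=e^{U/2}$ over one unit of age, so $p^z_g/K\le\tilde p^z_g\le Kp^z_g$. Consequently $\tilde\lambda^z\ge\gamma^z/K$, and by convexity $\psi(\gamma^z,\tilde\lambda^z)\le KV^z$. Lemma~\ref{l:comp} now gives
\[
\Phi(\tilde\lambda)\le C(\Phi(\gamma)+\mathcal V).
\]
Convexity also gives $R(\hat\lambda)\le\bar R(\tilde\lambda)$. Taking expectations and using \eqref{e:regret} proves the first claim.

For the second claim take $x=\log(4/\xi)$ in Lemma~\ref{l:conc}. Up to additive terms $C\kappa x/Z$, it gives $\bar R(\tilde\lambda)\le2\Phi(\tilde\lambda)$, $\Phi(\gamma)+\mathcal V\le2(D(\gamma)+\mathcal V)$ and $D(g^\circ)\le3R(g^\circ)$. Combining these with the last two displays finishes the proof. \qed

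\subsection{Proof of Corollary~\ref{c:four}}
By Theorem~\ref{t:oracle}(a) it suffices to bound $R(g^\circ)$. At ages $u\le L$, \eqref{e:elem} gives $\phi\le C_0^2\Delta^2/b$.

In (i), the expected number of gaps starting before $T$ is at most $1+UT$. Each spends expected time at most $e^{-vL}/v$ at ages above $L$, where $\phi\le U\kappa$. Hence $R(g^\circ)\le C(\Delta^2+e^{-vL})$.

In (ii), at ages above $L$ we have $\phi\le\kappa\lambda+C_0\Delta+Ue^{-(u-L)}$. At most $T/L$ gaps reach age $L$ inside the window. In particular $\E\int_0^T\lambda_t\one\{u_t>L\}\,dt$, the expected number of events ending such gaps, is at most $T/L$. Hence $R(g^\circ)\le C\Delta+(\kappa+U)/L$. \qed

\subsection{Proof of Theorem~\ref{t:upper}}
Put $v=0$ for the classes $\cP_q$. The functions $\chi_j(u)=(1-|u-j|)_+$, $j\ge0$, sum to one on $[0,\infty)$.

\begin{lemma}\label{l:family}
Let $\eps_j\in(0,B]$, with $\eps_j=B$ for all large $j$. Let $J$ be a positive integer or $\infty$, with $J=\infty$ if $v>0$. Put $a_j=\eps_j$ for $j\le J$ and $a_j=1/J$ for $j>J$. There is a finite family $\cG$ of functions $g(u,x)$ with values in $[v+\min_ja_j,\,3B+1]$ and
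\[
\log|\cG|\le C\sum_{j:\,\eps_j<B}\eps_j^{-1/\sigma}.
\]
Its members are continuous and piecewise linear in $u$, with common knots and a common constant tail. For every $h\in\Sigma$ with $h\ge v$, some $g\in\cG$ satisfies, pointwise,
\begin{equation}\label{e:approx}
\phi(h,g)\le C\sum_j\chi_j(u)\Big[\frac{a_j^2}{v+a_j}+\one\{j>J\}\,h\log(1+2J\eps_j)\Big].
\end{equation}
\end{lemma}
\begin{proof}
If $\eps_j<B$, use (F2) to take an $\eps_j$-net of $\{h\in\Sigma:h\ge v\}$ on $\operatorname{supp}\chi_j\times[0,1]^d$. If $\eps_j=B$, take the net $\{0\}$. For every choice of one element $h_j$ from each net, put
\[
F_j=h_j+2\eps_j\quad(j\le J),\qquad F_j=(h_j-\eps_j)_++1/J\quad(j>J),\qquad F=\sum_j\chi_jF_j .
\]
Then $v+a_j\le F_j\le3B+1$, and $F$ equals one fixed constant at all large ages. On $[j,j+1]$ we have $|F(u,x)-F(u',x)|\le C|u-u'|^{s\wedge1}$ and $F\ge v+\bar a$, where $\bar a=a_j\wedge a_{j+1}$. Interpolate $F$ linearly in $u$ on a uniform mesh of $[j,j+1]$ of order $\bar a^{1/(s\wedge1)}$, fine enough that the interpolant $g$ satisfies $|g-F|\le\bar a/2$. These interpolants form $\cG$.

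Given $h$, choose each $h_j$ within $\eps_j$ of $h$. For $j\le J$ we have $h+\eps_j\le F_j\le h+3\eps_j$, so $\phi(h,F_j)\le9a_j^2/(v+a_j)$. For $j>J$ we have
\[
(h-2\eps_j)_++1/J\le F_j\le h+1/J .
\]
Thus $h/F_j\le1+2J\eps_j$, and $\phi(h,F_j)\le h\log(1+2J\eps_j)+1/J$. By convexity, \eqref{e:approx} holds with $F$ in place of $g$. Finally, $g\ge F/2$ and $\psi(F,g)\le(F-g)^2/F\le\bar a^2/(v+\bar a)$. Lemma~\ref{l:comp} transfers the bound to $g$.
\end{proof}

We use the models $g(u,\mathsf e(H))$. By Theorem~\ref{t:oracle}(b), it suffices to choose $\eps_j$ and $J$ so that $\min_\cG R\le Cr$ and $\log|\cG|\le Cnr$. The expected number of gaps starting before $T$ is at most $1+BT$. Conditioning on the history at the start of each gap gives
\begin{equation}\label{e:mom}
\E\int_0^Te^{vu_t/2}dt\le CT\ \text{ on }\cP_+,\qquad
\E\int_0^T(1+u_t)^{q-1}dt+\E\sum_{i\ge1:\,t_i\le T}G_i^q\le CT\ \text{ on }\cP_q .
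\end{equation}
For $q=1$ the second bound is deterministic and needs no moment condition.

\emph{Case 1: $\cP_+$.} Take $J=\infty$ and $\eps_j=B\wedge\sqrt r\,e^{vj/4}$. The right side of \eqref{e:approx} is at most $Cre^{vu/2}$, so $\min R\le Cr$. Also $\log|\cG|\le Cr^{-1/(2\sigma)}=Cnr$.

\emph{Case 2: $\cP_q$, with $q\ge1+\sigma$ or $T\le\tau_*$.} Take $J=\infty$. Let $\eps_j=B\wedge r(1+j)^{q-1}$ for $j\le\lceil T\rceil$, and $\eps_j=B$ otherwise. For $u\le T$ the right side of \eqref{e:approx} is at most $Cr(1+u)^{q-1}$, so $\min R\le Cr$. Moreover,
\[
\log|\cG|\le Cr^{-1/\sigma}\sum_{j\le\lceil T\rceil}(1+j)^{-(q-1)/\sigma}.
\]
In the three regimes of \eqref{e:rate}, the sum is of order $1$, $\log(eT)$ and $T^{1-(q-1)/\sigma}$ respectively. In each regime this equals $nr^{1+1/\sigma}$. Hence $\log|\cG|\le Cnr$.

\emph{Case 3: $\cP_q$, with $q<1+\sigma$ and $T>\tau_*$.} Here $r=\tau_*^{-q}$ and $nr=\tau_*^{1+1/\sigma}$. Take $J=\lceil\tau_*\rceil$ and
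\[
\eps_j=B\wedge r(1+j)^{q-1}\quad(j\le J),\qquad\eps_j=B\wedge J^{-1}(j/J)^{2\sigma}\quad(j>J).
\]
Then
\[
\log|\cG|\le Cr^{-1/\sigma}J^{1-(q-1)/\sigma}+CJ^{1/\sigma}\sum_{j>J}(J/j)^2\le Cnr .
\]
The indices $j\le J$ contribute at most $Cr$ to the risk, as in Case 2. If $j>J$ and $\chi_j(u)>0$, then $u>J$ and $j\le2u$. Therefore $1/J\le J^{-q}u^{q-1}$ and $\log(1+2J\eps_j)\le C(u/J)^q$. These indices contribute at most
\[
\frac{CJ^{-q}}T\,\E\int_0^T\big(u_t^{q-1}+\lambda_tu_t^q\big)\,dt\le Cr,
\]
by \eqref{e:mom} and the identity $\E\int_0^T\lambda_tu_t^q\,dt=\E\sum_{t_i\le T}G_i^q$.

The models are bounded below by $v$ in Case 1 and by $c/n$ in the other cases. This gives the stated bounds on $\kappa$. \qed

\subsection{Proof of Theorem~\ref{t:lower}}

\begin{lemma}\label{l:cube}
Let $\lambda^\omega=\lambda^0+\sum_j\omega_j\delta_j$ be bounded CIFs, indexed by the vertices $\omega$ of a finite hypercube $\{0,1\}^M$. Assume that $\delta_j\ge0$ and that the sets $\{\delta_j>0\}$ are disjoint. Put $X_j=\int_0^T\psi(\lambda^0_t,\lambda^0_t+\delta_{j,t})\,dt$. Suppose that for all $j$ and $\omega$,
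\[
\E_\omega X_j^2\le\E_\omega X_j/128,\qquad(Z+1)\,\E_\omega X_j\le1/128 .
\]
Then every estimator satisfies $\max_\omega\E_\omega R(\hat\lambda)\ge\frac1{8T}\sum_j\min_\omega\E_\omega X_j$.
\end{lemma}
\begin{proof}
Fix $j$ and two vertices differing only in coordinate $j$, with CIFs $\lambda^-\le\lambda^+$. Let $P_\pm$ be the corresponding laws of $Z+1$ sequences, the last being the test sequence. Let $\Lambda$ be the density with respect to $P_-$ of the absolutely continuous part of $P_+$. Let $Y$ be the sum of $X_j$ over all $Z+1$ sequences.

Along the test sequence, put $W_\pm=\int_0^T\one\{\delta_{j,t}>0\}\psi(\lambda_t^\pm,\hat\lambda_t)\,dt$. On every path $W_-+W_+\ge X_j/2$. Since $\Lambda$ is symmetric in the sequences,
\[
\E_-W_-+\E_+W_+\ge\tfrac12\E_-[X_j(1\wedge\Lambda)]=\frac{\E_-[Y(1\wedge\Lambda)]}{2(Z+1)} .
\]
By \eqref{e:elem}, $\phi(\lambda^-,\lambda^+)\le4\psi(\lambda^-,\lambda^+)$. Hence
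\[
\E_-(1-\Lambda)_+^2\le4\E_-(1-\sqrt\Lambda)^2\le4\,\mathrm{KL}(P_-\|P_+)\le16\,\E_-Y .
\]
The hypotheses give $\E_-Y^2\le(Z+1)\E_-X_j^2+(\E_-Y)^2\le\E_-Y/64$. By Cauchy--Schwarz, $\E_-[Y(1-\Lambda)_+]\le\E_-Y/2$. Therefore $\E_-W_-+\E_+W_+\ge\E_-X_j/4$. Use $\phi\ge\psi$, average over $\omega$ and sum over $j$.
\end{proof}

\emph{Step 1: bumps.} Fix a smooth $\zeta:\mathbb R\to[0,1]$ that vanishes outside $(0,1)$ and equals $1$ on $[\frac14,\frac34]$. A \emph{cell} is a cube of side $w\le1$ in $(u,x)$-space. For a cell with corner $y^0$, its bump is $\rho w^s\prod_l\zeta((y_l-y^0_l)/w)$. Any sum of bumps on cells with disjoint interiors has H\"older norm at most $C\rho$. We add such sums to a base hazard $h_0(u)$, taking $\rho$ small enough to stay in $\Sigma$.

Both constructions below have the following properties, with constants independent of the vertex, the history and small $\rho$:
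\begin{itemize}
\item[(P1)] the next gap has mean at most $C$, and density at least $c$ on $[\frac14,\frac34]$;
\item[(P2)] each cell lies at ages at most $T/2$, and the probability that the next gap reaches any age of the cell is between $cp$ and $Cp$, for a number $p$ attached to the cell;
\item[(P3)] for a number $\theta$ attached to the cell, $\psi(h_0,h_0+\text{bump})$ is at most $C\theta$ on the cell and at least $c\theta$ on the concentric cube of side $w/2$.
\end{itemize}

\emph{Step 2: visits to a cell.} Given any history, the fractional part of $2G$ has density at most $\frac B2\sum_{k\ge0}P(G>k/2)\le C$. By (P1), on the event $G\le1$ it has density at least $c$. Let $Q\subset(0,1)^d$ be a cube, with $|Q|=1$ if $d=0$. Conditioning on $H_{i-d}$ gives, for every $m\ge0$ and $T\ge4d$,
\begin{align}
\E\big[\#\{i\ge m+d:\ t_i<T,\ \mathsf e(H_i)\in Q\}\mid H_m\big]&\le C(1+BT)|Q|,\label{e:up}\\
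\E\,\#\{i\ge d:\ t_i\le T/2,\ \mathsf e(H_i)\in Q\}&\ge c|Q|\,\E\,\#\{i\ge0:\ t_i\le T/4\}\ge cT|Q| .\notag
\end{align}
The last step uses (P1) and $T/4\le\sum_{i\ge0}\one\{t_i\le T/4\}G_{i+1}$. Indices $i<d$ play no role, because the bumps vanish at $x=0$.

For a fixed cell write $X=\sum_iy_i$, where $y_i$ is the contribution of the gap after $t_i$. Then $y_i$ is determined by $H_{i+1}$, and $y_i\le C\theta w$. The visit counts, (P2) and (P3) give
\begin{equation}\label{e:first}
cTp\theta w^{d+1}\le\E X\le CTp\theta w^{d+1}.
\end{equation}
Next, $X^2\le2\sum_iy_i\sum_{i'\ge i}y_{i'}$. Bound the terms with $i'\le i+d$ by $C\theta w$ each. For the others, condition on $H_{i+1}$ and use \eqref{e:up} and (P2). This yields
\[
\E X^2\le C(\theta w+Tp\theta w^{d+1})\,\E X .
\]
Consequently Lemma~\ref{l:cube} applies for a small constant $\rho$, provided that $\theta\le\rho$ and $np\theta w^{d+1}\le\rho$ for every cell. By \eqref{e:first}, the minimax risk is then at least
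\begin{equation}\label{e:lb}
c\sum_{\text{cells}}p\,\theta\,w^{d+1}.
\end{equation}

\emph{Step 3: the class $\cP_+$.} Take $h_0=v$ and tile $[0,1]^{d+1}$ by cells of side $w=1/\lceil n^{1/(2s+d+1)}\rceil$. For $T\ge2$, (P1)--(P3) hold with $p=1$ and $\theta=\rho^2w^{2s}$. Then \eqref{e:lb} is of order $w^{2s}\asymp r$.

\emph{Step 4: a base hazard with silent stretches.} Fix $\beta>0$ so small that every sum of integer translates of $\beta\zeta$, each used at most once, has H\"older norm at most $B/2$. Let $\mu=\beta\int\zeta$, and let $\tau_0\ge4$ be a large integer constant. In Step 5 we choose integers $\tau_1\ge\tau_0$ and $1\le k\le\tau_1$ such that $\tau_i=4^{i-1}\tau_1$ and $p_i=1/(k\tau_i^q)$ satisfy
\begin{equation}\label{e:cond}
4\tau_k\le T,\qquad\sum_{i=1}^k\tau_i(np_i)^{-\alpha}\le C .
\end{equation}
Let $m_i=\lceil\mu^{-1}\log(1/p_i)\rceil$. If $\tau_0$ is large enough in terms of $\mu$ and $q$, then $1\le m_1\le\tau_1$ and $m_{i+1}-m_i\le2\tau_i$. Let $\mathcal A$ consist of $0,\dots,m_1-1$, the first $m_{i+1}-m_i$ integers starting from $2\tau_i$ for each $i<k$, and all integers from $2\tau_k$ on. Put
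\[
h_0(u)=\beta\sum_{m\in\mathcal A}\zeta(u-m).
\]
On $[\tau_i,2\tau_i]$ this hazard vanishes, and its survival function equals $e^{-\mu m_i}\in[e^{-\mu}p_i,p_i]$.

The survival function is at most $e^{-\mu\lfloor u\rfloor}$ on $[0,m_1]$, at most $p_1$ on $[m_1,\tau_1]$, at most $p_i$ on $[\tau_i,4\tau_i]$, and at most $p_ke^{-\mu\lfloor u-2\tau_k\rfloor}$ beyond $2\tau_k$. So the $q$-th moment of the gap is at most $C+C\sum_ip_i\tau_i^q$. Since $\sum_ip_i\tau_i^q=1$, this is a constant $A_0$. Adding bumps only shortens the gap, so all the hazards lie in $\cP_q$. Together with $0\in\mathcal A$, this proves (P1).

Tile $[\tau_i,2\tau_i]\times[0,1]^d$ by cells of side $w_i=1/\lceil(np_i)^{1/(s+d+1)}\rceil$. By \eqref{e:cond}, $np_i\ge c$, so $w_i^s\asymp(np_i)^{-\alpha}$. Again by \eqref{e:cond}, the bumps add at most $\rho\sum_i\tau_iw_i^s\le C$ to the cumulative hazard. Hence (P2) holds with $p=p_i$. Since $h_0=0$ on the cells, (P3) holds with $\theta=\rho w_i^s$, and $np_i\theta w_i^{d+1}\le\rho$. Using $1-\alpha=1/(1+\sigma)$, the bound \eqref{e:lb} becomes
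\begin{equation}\label{e:lb2}
c\sum_i\tau_ip_i(np_i)^{-\alpha}=c\,n^{-\alpha}k^{\alpha-1}\sum_{i=1}^k\tau_i^{1-q/(1+\sigma)} .
\end{equation}

\emph{Step 5: the scales.} Let $T_0=4\max\{\tau_0,d\}$ and $\tau=T\wedge\tau_*$. Recall that $\tau_*^{1+q\alpha}=n^\alpha$, so the sum in \eqref{e:cond} equals $k^\alpha\sum_i(\tau_i/\tau_*)^{1+q\alpha}$.

If $q>1+\sigma$, take $k=1$ and $\tau_1=\tau_0$. If $q<1+\sigma$, take $k=1$ and $\tau_1=\max\{\tau_0,\lfloor\tau/4\rfloor\}\asymp\tau$. In both cases \eqref{e:cond} holds and \eqref{e:lb2} is of order $r$.

Let $q=1+\sigma$. Since $n\ge T$, we have $\log(e\tau)\asymp\log(eT)$. If $\tau<\tau_0^4$, then $T$ is bounded and the first choice suffices. Otherwise take $\tau_1=\lceil\tau^{1/4}\rceil$ and $k=\lfloor\log_4\tau_1\rfloor\asymp\log(eT)$. Then $\tau_k\le\tau_1^2/4\le\sqrt\tau$, so $4\tau_k\le T$. The sum in \eqref{e:cond} is at most $Ck^\alpha\tau^{-(1+q\alpha)/2}\le C$. Finally, \eqref{e:lb2} equals $c(k/n)^\alpha\asymp r$. \qed

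\subsection{Proof of Theorem~\ref{t:full}}
Constants may now depend on $T$, and $Z$ is large. Put $\Gamma=\sqrt{\log Z\log\log Z}$ and $b_k=Z^{-a/(k+a)}/k!$. We first show that
\begin{equation}\label{e:max}
\max_{k\ge1}b_k=e^{-(\sqrt{2a}+o(1))\Gamma}.
\end{equation}
If $k\le\sqrt{\log Z}/\log\log Z$, then $a\log Z/(k+a)$ is of larger order than $\Gamma$. For all larger $k$, uniformly,
\[
-\log b_k\ge(1-o(1))\Big(\frac k2\log\log Z+\frac{a\log Z}k\Big)\ge(\sqrt{2a}-o(1))\Gamma .
\]
Asymptotic equality holds at $k_*=\lceil\sqrt{2a\log Z/\log\log Z}\rceil$, which proves \eqref{e:max}.

Let $K=\lceil6\sqrt{\log Z/\log\log Z}\rceil$ and $m_k=\lceil Z^{1/(k+a)}\rceil$. For $k\le K$ we have $m_k\ge\max\{2k,T\}$. Also $C^K=e^{o(\Gamma)}$ for every constant $C$.

\emph{Upper bound.} For $k\le K$, take the grid of mesh $T/m_k$ on $[0,T]$ and put $\eps_k=BT/m_k$. A \emph{table} assigns to each nondecreasing $k$-tuple of grid points a multiple of $\eps_k$ in $[\eps_k,B+3\eps_k]$. There are $\binom{m_k+k}k\le(2m_k)^k/k!$ tuples and at most $4Z$ possible values.

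A model consists of one table for each $k\le K$. After $k-1$ events, it rounds $t_1,\dots,t_{k-1}$ down to the grid and interpolates the table linearly in the last coordinate $t$. Past time $T$ it moves linearly to the value $B$ in one time unit and stays there. After $K$ or more events it equals $B$. This is a MAS family $\cG$ with $U=4B$, $\kappa\le C\log Z$ and
\[
\frac{\log|\cG|}Z\le\log(4Z)\sum_{k\le K}4^kb_k .
\]
Given $\lambda\in\cQ_v$, fill the $k$-th table with $h_k+2\eps_k$, rounded up to a multiple of $\eps_k$. Then $\lambda+\eps_k\le g\le\lambda+4\eps_k$ after $k-1$ events, and so $\phi\le16\eps_k^2/(v+\eps_k)\le Cm_k^{-a}$. The probability of at least $k$ events is at most $(BT)^k/k!$, and $\phi(\lambda,B)\le B$. Hence
\[
R(g)\le\sum_{k\le K}C^kb_k+B\,\frac{(BT)^K}{K!},
\]
where the last term is $e^{-(3+o(1))\Gamma}$. Now apply \eqref{e:max} with Theorem~\ref{t:oracle}(b), or with Theorem~\ref{t:oracle}(a) integrated over $\xi$.

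\emph{Lower bound.} Let $k=k_*$ and $m=m_k$. Consider the open cubes
\[
Q=\prod_{l=1}^k\Big(\frac{i_l-1}m,\frac{i_l}m\Big),\qquad1\le i_1<\dots<i_k\le m .
\]
There are $\binom mk\ge(m/2)^k/k!$ of them. Let $\delta_Q(y)=\rho\operatorname{dist}_\infty(y,\mathbb R^k\setminus Q)$. Put $h_k=v+\sum_Q\omega_Q\delta_Q$ and $h_l=B$ for $l\ne k$. These CIFs belong to $\cQ_v$ when $\rho\le B-v$.

For $y\in Q$, the density of having exactly the events $y_1,\dots,y_{k-1}$ before time $y_k\le1$ lies between $e^{-B}B^{k-1}$ and $B^{k-1}$. Moreover $\psi(v,v+\delta)\asymp\delta^a$ for $0\le\delta\le B$. We have $\delta_Q\le\rho/m$ everywhere, and $\delta_Q\ge\rho/(4m)$ on the concentric cube of side $1/(2m)$. Therefore
\[
X_Q\le C\rho^a,\qquad c^k\rho^am^{-k-a}\le\E_\omega X_Q\le C^k\rho^am^{-k-a}\le C^k\rho^a/Z .
\]
Lemma~\ref{l:cube} applies with $\rho=C_1^{-k}$ for a large constant $C_1$. It bounds the minimax risk below by $c^km^{-a}/k!$, with a smaller $c$. Since $m\le2Z^{1/(k+a)}$, this is at least $e^{-o(\Gamma)}b_{k_*}=e^{-(\sqrt{2a}+o(1))\Gamma}$. \qed

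\end{document}
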